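# Lower bounds on the cost of hybrid slice sampling with stepping out and doubling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hybrid slice samplers bracket the slice by stepping out or doubling from a window of width $w$, and then shrink the bracket. Recent work counts the density evaluations made by particular implementations of these samplers. This work bounds the count for every algorithm that has the same transition law on all slices. Cost is measured on a contiguous slice of width $\lambda=zw$, from a uniformly distributed state. For stepping out, the least possible expected cost is exactly $1+z/3+2(1+z)\log(1+1/z)$, whose minimum is $4.053$. It is attained by an algorithm that is given a correct but untrusted guess of the slice. With no guess, the same algorithm lowers the optimally tuned cost from $4.715$ to $8\log 2-1\approx4.545$. For doubling, the least possible cost is $(2/3)\log_2z+O(1)$ as $z\to\infty$, whereas the best previous implementation has leading constant $5/6$. For both samplers it is $2\log(1/z)+1+o(1)$ as $z\to0$.

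## 1. Introduction

The running time of a slice sampler is usually dominated by evaluations of the target density. At each iteration, the sampler draws a level $u$ below the density at the current state $x$ and moves within the slice $S=\{y:\pi(y)\ge u\}$. Here $\pi$ is an unnormalized density on $\mathbb R$, possibly the restriction of a multivariate target to a line. The standard ways to make the move are the stepping out and doubling procedures of Neal (2003), each followed by shrinkage.

Campbell (2026) analyzed their cost when $S$ is an interval of width $\lambda$, as a function of $z=\lambda/w$. Stepping out costs $4.715$ evaluations at the best window, and about $z$ when the window is too small. For doubling, that work introduced a lazy cached implementation, designed to remove every unnecessary evaluation. It costs $5.410$ at the best window, and about $(5/6)\log_2z$ when the window is too small. Although cost is measured on intervals, the implementations may not assume that the slice is an interval, because general-purpose software cannot know this.

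The present work asks how far these costs can be reduced under the same convention. An *implementation* is any algorithm whose output, given $x$ and $u$, has the same law as that of Neal's sampler on every slice. It therefore produces the same Markov chain on every target, including multimodal ones. It need not use a grid, a bracket or rejection. It may use density values, remember earlier iterations, and be given a guess of the slice. Samplers with other transition laws are outside the scope of the main theorems.

Theorem 3.4 gives the exact answer for stepping out: of the $z$ expansions made on average, two thirds can be removed, and nothing else can. The best window becomes $w\approx0.693\lambda$, with cost $4.053$. Attaining this cost uses a correct guess of the slice. Theorem 4.1 shows that, for univariate unimodal targets, the history of the chain supplies one in the limit. With no guess, Theorem 3.5 gives cost $8\log2-1$ at $w=\lambda$, and cost $z/3+O(\log z)$ for large $z$.

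Theorem 3.7 determines the least cost of doubling up to an additive constant for all $z$, and up to $o(1)$ as $z\to0$. In particular, the constant $5/6$ can be lowered to $2/3$, with no guess, and no further. At the best window, the least cost of doubling lies between $4.05$ and $5.09$. Its exact value is not determined here.

Appendix A contains the proofs and Appendix B the pseudocode.

**Related Work.** The closest work is Campbell (2026). The doubling algorithm below applies the lazy slice-finding rule of that paper to the acceptance check as well. Yallup, Kroupa and Handley (2026) also derived the cost and optimal window of stepping out. Both papers analyze fixed implementations. Power et al. (2024) compare the convergence of hybrid and ideal slice samplers, which the choice of implementation does not affect. Chewi et al. (2022) prove a query lower bound for univariate sampling in a different setting, where the algorithm may rely on strong log-concavity.

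The lower bounds adapt block sensitivity (Nisan, 1991) from Boolean functions to Markov kernels. Measuring cost on one input while requiring correctness on all inputs follows the idea of randomized certificate complexity (Aaronson, 2008). Encoding an adaptive rejection sampler by a Poisson process is familiar from A\* sampling (Maddison, Tarlow and Minka, 2014). No earlier lower bound over all implementations of Neal's samplers appears to be known.

## 2. Hybrid slice sampling with deferred evaluation

This section describes the output of each sampler without reference to an order of evaluation, and then introduces two new implementations. Throughout, $\pi\ge0$ is Borel and integrable, $u>0$, and $x$ is an interior point of $S$. There is no cap on the number of expansions. Lebesgue measure is written $|\cdot|$.

Let $G_0=x+w(\mathbb Z-V)$ with $V\sim\mathrm{Unif}[0,1]$. Obtain $G_{k+1}$ from $G_k$ by keeping every second point, choosing between the two possibilities with a fair coin. A *cell* of level $k$ is an open interval between consecutive points of $G_k$, and $I_k(v)$ is the one containing $v$. For each fixed $v$, the sequence $I_0(v)\subset I_1(v)\subset\cdots$ doubles leftward or rightward according to independent fair coins. A cell is *sealed* if neither endpoint is in $S$. The acceptable points of the two samplers are

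$$
\begin{aligned}
A_{\rm step}&=\{y\in S\setminus G_0:\text{every point of }G_0\text{ between }x\text{ and }y\text{ is in }S\},\\
A_{\rm double}&=\{y\in S\setminus G_0:\text{no sealed cell contains exactly one of }x,y\}.
\end{aligned}
$$

Indeed, the doubling bracket is the smallest sealed cell containing $x$, and Neal's acceptance check rejects $y$ exactly when a sealed cell contains $y$ but not $x$. A cell containing exactly one of two points has an endpoint between them, so

$$A_{\rm step}\subseteq A_{\rm double}.\tag{1}$$

Write $K_S$ for the law of the next state, with $x$, $w$ and the choice of sampler understood.

**Definition 2.1.** An *implementation* of a sampler is a randomized algorithm that receives $x,u,w$, a finite table of correct values of $\pi$, and arbitrary side information. It evaluates $\pi$ at adaptively chosen points, almost surely finitely many, and returns a point $X'$. It must satisfy $X'\sim K_S$ for every $\pi,u,x$ as above, every table, and every value of the side information.

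The table holds $\pi(x)$ and any evaluations from earlier iterations, and is free to use. The side information may be a *hint*, that is, a bounded interval $H$ that guesses the slice.

To describe shrinkage, take a unit-rate Poisson process on $\mathbb R\times(0,\infty)$, independent of the grids. Each atom has a location and a time. An atom is a *record* if no earlier atom is located between it and $x$. Atoms are identified with their locations when convenient.

**Lemma 2.2.** *For either sampler, the earliest acceptable record has law $K_S$. If $S=[\ell,r]$, this record is the earliest atom $Y$ over $S$, which is uniform on $S$ and independent of the grids. In that case, for fixed $a,b\ge0$ and $\lambda=r-\ell$, the expected number of records in $(\ell-a,r+b)$ that are no later than $Y$ is*

$$1+\log(1+a/\lambda)+\log(1+b/\lambda).\tag{2}$$

Formula (2) recovers the shrinkage cost in Campbell (2026, Proposition 3.4). The additional point is that the output does not depend on the bracket, provided the bracket contains all acceptable points. The bracket may even be chosen after looking at the records.

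*Deferred stepping out* (Algorithm 1) uses this freedom. The *outer cell* of a point of $G_0$ is the adjacent level-0 cell on the side away from $x$. While expanding, the algorithm skips a grid point if it lies in the hint or if its outer cell holds no record. A skipped point is evaluated later only if it lies between $x$ and a proposal in the slice.

*Two-scan doubling* (Algorithm 2) examines the cells around $x$ from the smallest upward. It tries first the endpoint that survives the next doubling, as in Campbell's lazy scheme. It then checks a proposal $y$ by the same upward scan around $y$, in place of the usual downward pass.

**Proposition 2.3.** *Algorithm 1, with any hint, is an implementation of stepping out. Algorithm 2 is an implementation of doubling.*

## 3. Analysis

Cost is now measured on a slice $S=[\ell,r]$ with $\lambda=r-\ell>0$ and $z=\lambda/w$. Let $Q$ be the set of evaluated points. Let $C=C_{\rm in}+C_{\rm out}$ count the evaluations inside and outside $S$. The symbols $\mathbb P_x,\mathbb E_x$ refer to a fixed state $x\in(\ell,r)$. The symbol $\mathbb E$ also averages over $x\sim\mathrm{Unif}[\ell,r]$, which is its stationary law given the slice. Define

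$$\phi(z)=\int_0^1\log(1+v/z)\,dv=(1+z)\log(1+1/z)-1 .$$

In this notation the usual implementation of stepping out costs $f_{\rm step}(z)=3+2\phi(z)+z$ (Campbell, 2026, Theorem 3.6).

All the lower bounds rest on one principle: if changing the slice on a set would change the transition law, an implementation must sometimes evaluate in that set.

**Lemma 3.1.** *Let $D$ be a finite union of bounded open intervals whose closure omits $x$. For every implementation and every Borel set $B$,*

$$\mathbb P_x(Q\cap D\ne\emptyset,\ X'\in B)\ \ge\ K_S(B)-K_{S\triangle D}(B).$$

*If $\pi$ is smooth and positive, this remains true when correctness is required only for smooth positive targets and each evaluation also returns all derivatives.*

Every lower bound below inherits the last statement.

### 3.1. Shrinkage

The usual implementation of stepping out evaluates two bracket endpoints outside the slice, and rejects $2\phi(z)$ proposals on average. Neither sampler can be implemented with fewer evaluations outside the slice.

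**Proposition 3.2.** *Every implementation of stepping out or doubling satisfies $\mathbb E_xC_{\rm out}\ge2+2\phi(z)$.*

The proof adds a periodic comb of short intervals to the slice. It applies more generally to any algorithm that returns a point of the slice and that, whenever intervals are added to $[\ell,r]$, leaves $[\ell,r]$ at least as often as stepping out does. The logarithmic cost of a large window is thus the price of being able to reach other modes.

### 3.2. Stepping Out

Evaluations inside the slice are forced by removing one short interval from it.

**Lemma 3.3.** *Every implementation satisfies*

$$\mathbb EC_{\rm in}\ge1+\int_0^zp(t)\,\frac{2t(z-t)}{z^2}\,dt,$$

*where $p(t)=1$ for stepping out, and $p(t)=2^{-(0\vee\lceil\log_2\min(t,z-t)\rceil)}$ for doubling.*

For stepping out, the inside and outside bounds together are exact. Define

$$f^\star(z)=3+2\phi(z)+z/3=1+z/3+2(1+z)\log(1+1/z).$$

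**Theorem 3.4.** *Every implementation of stepping out satisfies $\mathbb EC\ge f^\star(z)$. Algorithm 1 with the hint $H=S$ attains equality for every $z>0$. The window minimizing $f^\star$ and the corresponding cost are*

$$w^\star=\alpha\lambda,\qquad\alpha=-1-W_{-1}(-e^{-7/6})\approx0.693,\qquad\mathbb EC=8/3+2\alpha\approx4.053,$$

*where $W_{-1}$ denotes the lower real branch of the Lambert function.*

Part of this saving needs no hint. Define

$$f_{\rm defer}(z)=3+2\phi(z)+2\phi(1/z)+\int_1^{z\vee1}\Big(1-\frac1s\Big)\Big(1-\frac sz\Big)^2ds .$$

**Theorem 3.5.** *Algorithm 1 with $H=\emptyset$ has cost*

$$\mathbb EC=f_{\rm defer}(z)\le\min\{f_{\rm step}(z),\ f^\star(z)+2\log(1+z)\}.$$

*Its unique optimal window is $w=\lambda$, with cost $8\log2-1\approx4.545$.*

### 3.3. Doubling

A single hole rarely stops doubling, and the bound in Lemma 3.3 stays bounded as $z\to\infty$. The logarithmic lower bound instead uses pairs of holes, placed at the two ends of a possible cell. The pairs must be disjoint so that their contributions add.

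Given a doubling sequence $J_0\subset J_1\subset\cdots$, *mark* $J_0$. Then mark each $J_k$ that shares no endpoint with the most recently marked interval.

**Lemma 3.6.** *If the doubling directions are independent fair coins, the expected number of marks among $J_0,\dots,J_{n-1}$ lies in $[n/3,\ n/3+2/3]$.*

Marks govern both bounds. A scan makes one evaluation per mark while its cells lie inside the slice. Conversely, marked intervals from different doubling sequences around the same point never share an endpoint unless they coincide, so they give disjoint pairs of holes. The old and new states each contribute $(1/3)\log_2z$.

**Theorem 3.7.** *The following hold for doubling.*

1. *For $z\ge1$, every implementation satisfies $\mathbb EC\ge\frac23\log_2z-7$, and Algorithm 2 satisfies $\mathbb EC\le\frac23\log_2z+17$.*
2. *For $z\le1$, every implementation satisfies $\mathbb EC\ge3+2\phi(z)+z/3$, and Algorithm 2 satisfies $\mathbb EC\le3+2\phi(z)+7z$.*
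3. *For all $z>0$, every implementation satisfies $\mathbb EC>4.05$. At $z=1/2$, there is an implementation with $\mathbb EC<5.09$ when given the hint $H=S$.*

### 3.4. Summary and comparison of implementations

| Sampler and regime | Campbell (2026) | Achieved here | Lower bound |
|---|---|---|---|
| Stepping out, best $w$ | $4.715$ | $4.545$; $4.053$ with hint | $4.053$ |
| Stepping out, $z\to\infty$ | $\sim z$ | $\sim z/3$ | $\sim z/3$ |
| Doubling, best $w$ | $5.410$ | $5.09$ with hint | $4.05$ |
| Doubling, $z\to\infty$ | $\sim\frac56\log_2z$ | $\frac23\log_2z+O(1)$ | $\frac23\log_2z-O(1)$ |
| Either, $z\to0$ | $\sim2\log(1/z)$ | $2\log(1/z)+1+o(1)$ | $2\log(1/z)+1$ |

Existing implementations are asymptotically optimal when the window is too large, but not when it is too small. In both limits, knowing the slice in advance does not improve the leading term.

## 4. Slice-adaptive hints

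The window $w$ affects the transition law, so it cannot depend freely on the state or on the past. A hint affects only the cost, and may depend on anything. For univariate unimodal targets, the earlier states provide hints at no extra evaluation cost.

**Theorem 4.1.** *Let $\pi$ be a density on $\mathbb R$ whose slices are closed intervals, of positive length for almost every level at which they are nonempty. Fix a measurable window function $w(u)$ with $\mathbb Ef_{\rm step}(\lambda/w)<\infty$, where expectations now also average over $u$. Start the chain from $\pi$, and let $C_t$ be the cost of the iteration from state $x_t$ at level $u_t$.*

*Every implementation of stepping out, even with all earlier evaluations in its table, satisfies $\mathbb EC_t\ge\mathbb Ef^\star(\lambda/w)$ for all $t$. Algorithm 1 with the hint*

$$H_t=\operatorname{conv}\{x_j:j\le t,\ \pi(x_j)\ge u_t\}$$

*satisfies $\mathbb EC_t\to\mathbb Ef^\star(\lambda/w)$.*

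For these targets, $f^\star$ therefore gives the least long-run cost of stepping out, and one algorithm attains it for every such window function.

## 5. Conclusion

This paper treated the cost of a slice sampler as a property of its transition law. On contiguous slices, that cost was found exactly for stepping out (Theorem 3.4) and up to an additive constant for doubling (Theorem 3.7). The new implementations leave the Markov chain unchanged, so existing convergence results apply to them directly.

Two constants remain open. The best tuned cost of doubling is between $4.05$ and $5.09$. The best tuned cost of stepping out, when the width of the slice is known but its position is not, is between $4.053$ and $4.546$. The least cost on slices with several components is also unknown.

## Appendix A: Proofs

In the proofs for Section 3, coordinates are chosen so that $w=1$ and $S=[0,z]$. Write $d(v)=\min(v,z-v)$. Each lower bound is proved for a fixed state, table and side information, and only then averaged over $x$. The table and side information may therefore depend on $x$.

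**Proof of Lemma 2.2.** Condition on the grids. Almost surely only finitely many grid points lie in $S$, since $|S|<\infty$. Hence Neal's bracket is bounded. It contains the acceptable set, which in turn contains a neighbourhood of $x$.

In time order, the atoms over the bracket have independent uniform locations. Shrinkage can therefore be run by proposing, at each stage, the next atom that falls in the current bracket. These atoms are exactly the records. Records accumulate at $x$, so one is eventually accepted. This proves the first claim.

If $S=[\ell,r]$, every point of $S\setminus G_0$ is acceptable, and the earliest atom over $S$ is a record. An atom at location $r+v$ and time $t$ is a record earlier than $Y$ exactly when $[\ell,r+v)\times(0,t)$ has no atoms. By the Mecke formula, the expected number of such atoms with $0<v<b$ is

$$\int_0^b\!\!\int_0^\infty e^{-(\lambda+v)t}\,dt\,dv=\log(1+b/\lambda).$$

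The left side is symmetric, and $Y$ itself contributes 1. ∎

**Proof of Proposition 2.3.** Almost surely, records occur arbitrarily far from $x$ on both sides, while $G_0\cap(S\cup H)$ is finite. The expansion in Algorithm 1 therefore stops. Its endpoints are grid points outside $S$, so its bracket contains $A_{\rm step}$. Algorithm 2 finds Neal's bracket, which contains $A_{\rm double}$. Each algorithm then tests the records in its bracket in time order and returns the first acceptable one. Lemma 2.2 applies. ∎

**Proof of Lemma 3.1.** Changing a slice at finitely many points other than $x$ does not change the transition law, because grids and atoms almost surely avoid those points. We may thus delete from $D$ the points of the table and the endpoints of $S$.

Let $\pi'$ equal $0$ on $D\cap S$, $u$ on $D\setminus S$, and $\pi$ elsewhere. Its slice is $S\triangle D$. Run the implementation on $\pi$ and $\pi'$ with the same inputs and randomness. If the first run avoids $D$, the two runs coincide. Hence

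$$\mathbb P_x(Q\cap D=\emptyset,\ X'\in B)\le K_{S\triangle D}(B).\tag{3}$$

Subtracting this from $\mathbb P_x(X'\in B)=K_S(B)$ gives the claim.

For the smooth case, take finite unions of open intervals $D_n\uparrow D$ with $\overline{D_n}\subset D$. Let $S_n$ be the closure of $S\triangle D_n$. Choose a smooth positive $\psi_n$ with $\{\psi_n\ge u\}=S_n$. Choose a smooth $\chi_n$ with values in $[0,1]$, equal to 1 on $\overline{D_n}$ and compactly supported in $D$.

The target $(1-\chi_n)\pi+\chi_n\psi_n$ is smooth and positive, has slice $S_n$, and agrees with $\pi$ near every point outside $D$. This gives (3) with $K_{S_n}$ on the right. Finally, $K_{S_n}(B)\to K_{S\triangle D}(B)$, since $1_{S_n}\to1_{S\triangle D}$ pointwise and a run of Neal's algorithm inspects finitely many points. ∎

**Proof of Proposition 3.2.** Let $\epsilon=1/m$ for an integer $m$. For $j=1,\dots,m$, define the disjoint combs

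$$T_j=\bigcup_{k\ge0}\big(z+k+(j-1)\epsilon,\ z+k+j\epsilon\big).$$

Fix $j$ and $M'>M>z+1$. Put $D=(T_j\cap(z,M))\cup(M,M')$. The first grid point to the right of $S$ is $z+Z$, with $Z\sim\mathrm{Unif}[0,1]$. Consider two disjoint events.

- $Z\in((j-1)\epsilon,j\epsilon)$, and the earliest atom over $(0,M')$ lies in $(M,M')$.
- $Z>j\epsilon$, and the earliest atom over $(0,z+j\epsilon)$ lies in the first interval of $T_j$.

In each event, the named atom is a record in $D$ that precedes every atom over $S$. All grid points between it and $x$ lie in $S\cup D$, almost surely. By (1), it is acceptable for both samplers on the slice $S\cup D$, so the output is not in $S$. Lemma 3.1 with $B=S$ gives

$$\mathbb P_x(Q\cap T_j\ne\emptyset)+\mathbb P_x(Q\cap(M,\infty)\neq\emptyset)\ge\epsilon\,\frac{M'-M}{M'}+\frac{\epsilon(1-j\epsilon)}{z+j\epsilon}.$$

Let $M'\to\infty$ and then $M\to\infty$. The second probability vanishes because $Q$ is finite. Now sum over $j$ and let $m\to\infty$. The expected number of evaluations to the right of $S$ is at least

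$$1+\int_0^1\frac{1-v}{z+v}\,dv=1+\phi(z).$$

The left side is symmetric. ∎

**Proof of Lemma 3.3.** Let $D=(t,t+\epsilon)\subset S$, with $t>x$ and $\epsilon<1$, and write $\inf_Dp=2^{-k}$. The event $F=\{G_k\cap D\ne\emptyset\}$ has probability $\epsilon2^{-k}$.

On $F$, almost surely no point to the right of $D$ is acceptable for the slice $S\setminus D$. For stepping out this is immediate. For doubling, the point $g\in G_k\cap D$ almost surely satisfies $d(g)<2^k$. One of the two level-$k$ cells with endpoint $g$ then has its other endpoint outside $S$. That cell is sealed, and it separates the two parts of $S\setminus D$.

Let $Y'$ be the earliest acceptable record for $S\setminus D$. If $Y<t$, then $Y'=Y$ by (1). If $Y\in D$, no atom in $S$ to the right of $D$ is a record. So $Y'>t$ requires both $Y>t+\epsilon$ and $F^c$, and these events are independent. Lemma 3.1 with $B=(t,\infty)$ yields

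$$\mathbb P_x(Q\cap D\ne\emptyset)\ge\frac{z-t}z-(1-\epsilon2^{-k})\frac{z-t-\epsilon}z=\frac\epsilon z+\epsilon2^{-k}\,\frac{z-t-\epsilon}z .$$

Sum over a partition of $(x,z)$ into equal intervals, omitting the one adjacent to $x$. Do the same on the left, and let the mesh tend to zero. This gives

$$\mathbb E_xC_{\rm in}\ge1+\int_x^zp(t)\frac{z-t}z\,dt+\int_0^xp(t)\frac tz\,dt .$$

Averaging over $x$ completes the proof. ∎

**Proof of Theorems 3.4 and 3.5.** With $p=1$, the integral in Lemma 3.3 equals $z/3$. Adding Proposition 3.2 gives $\mathbb EC\ge f^\star(z)$.

Now run Algorithm 1 with a hint $H\subseteq S$. On each side it evaluates exactly one grid point outside $S$. This point may lie beyond Neal's endpoint, but the cells between the two contain no records. The two brackets therefore contain the same records and lead to the same number $R$ of proposals. Neal's bracket exceeds $S$ by a $\mathrm{Unif}[0,1]$ amount on each side, so $\mathbb ER=1+2\phi(z)$ by (2). Moreover,

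$$C=2+R+\#\{g\in G_0\cap S:\ g\text{ is not skipped, or lies between }x\text{ and }Y\}.\tag{4}$$

The set $G_0\cap S$ has mean size $z$, so $\mathbb EC\le f_{\rm step}(z)$.

If $H=S$, every point of $G_0\cap S$ is skipped. The last term of (4) then has mean $\mathbb E|Y-x|=z/3$, and $\mathbb EC=f^\star(z)$. The function $f^\star$ is strictly convex. With $\alpha=1/z$, its derivative vanishes when $\alpha-\log(1+\alpha)=1/6$. Solving and substituting gives the stated optimum.

Suppose instead that $H=\emptyset$. Consider a grid point at distance $a$ from $x$. Its outer cell contains a record exactly when it contains the earliest atom within distance $a+1$ of $x$ on that side. This has probability $1/(a+1)$. Grid points have unit intensity, so the mean number of unskipped points in $S$ is

$$\mathbb E[\log(1+x)+\log(1+z-x)]=2\phi(1/z).$$

Since $Y$ is a record, a skipped point at distance $a$ lies between $x$ and $Y$ only if $|Y-x|>a+1$. Given such a $Y$, the earliest atom within distance $a+1$ on that side is still uniform, so the point is skipped with probability $a/(a+1)$. Also $\mathbb P(|Y-x|>s)=(1-s/z)^2$ for $0\le s\le z$. The skipped points counted in (4) therefore have mean number

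$$\int_0^\infty\frac a{a+1}\,\mathbb P(|Y-x|>a+1)\,da=\int_1^{z\vee1}\Big(1-\frac1s\Big)\Big(1-\frac sz\Big)^2ds .$$

This proves $\mathbb EC=f_{\rm defer}(z)$. The integral is at most $z/3$ and $\phi(1/z)\le\log(1+z)$, which gives the comparison with $f^\star$.

Finally, $(1+v/z)(1+vz)\ge(1+v)^2$ for $v>0$, with equality only at $z=1$. Hence $f_{\rm defer}(z)\ge3+4\phi(1)=8\log2-1$, with equality exactly at $z=1$. ∎

**Proof of Lemma 3.6.** After a mark, the next mark occurs as soon as both directions have been used. The gaps between marks are independent, and equal $j\ge2$ with probability $2^{1-j}$. Their generating function is $s^2/(2-s)$. The probabilities $q_k$ that $J_k$ is marked thus satisfy

$$\sum_{k\ge0}q_ks^k=\frac{2-s}{(1-s)(2+s)},\qquad q_k=\frac13+\frac23\Big(-\frac12\Big)^k.$$

Summing gives $\sum_{k<n}q_k=n/3+\frac49\big(1-(-1/2)^n\big)$. ∎

**Lemma A.1.** *For $x,y\in(0,z)$ with $x\ne y$, let*

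$$\delta=\min\{d(x),d(y),|x-y|\},\qquad n(x,y)=0\vee\Big\lfloor\log_2\frac{\delta^2}{4z}\Big\rfloor .$$

*Set $n(x,x)=0$. Every implementation of doubling satisfies*

$$\mathbb E_xC_{\rm in}\ge\frac2{3z}\int_0^zn(x,y)\,dy-\frac54 .$$

**Proof.** Let $\epsilon=1/m$ for an integer $m\ge2$, and let $\Lambda=x+\epsilon\mathbb Z$. For $a\in\Lambda$, define the bin $b_a=(a-\epsilon/2,a+\epsilon/2)$. We show that, for each $y\in\Lambda\cap(0,z)$ and $n=n(x,y)$,

$$\mathbb E_x\big[C_{\rm in}1\{X'\in b_y\}\big]\ge\frac\epsilon z\Big((1-\epsilon)\frac{2n}3-\frac54\Big).\tag{5}$$

The lemma follows by summing over $y$ and letting $m\to\infty$, since $n(x,\cdot)$ is a step function.

Inequality (5) is trivial if $n=0$, so assume $n\ge1$. The number $\delta$ is the shortest of the three pieces into which $x$ and $y$ cut $S$. Thus $\delta\le z/3$, and $2\le2^n\le\delta^2/(4z)\le\delta/12$.

*Step 1: disjoint pairs of holes.* Fix $v\in\{x,y\}$. A *candidate* of level $k\in\{0,\dots,n-1\}$ around $v$ is an interval $J=(a,a+2^k)$ containing $v$, with $a\in\Lambda$ and $a-v\notin\mathbb Z$. Repeatedly bisecting $J$ and keeping the half containing $v$ gives a doubling sequence $J_0\subset\dots\subset J_k=J$ of candidates. Call $J$ marked if it is marked in this sequence.

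Suppose two distinct candidates around $v$ share an endpoint. Both contain $v$, so they extend from that endpoint in the same direction. The shorter then belongs to the sequence of the longer. Within one sequence, marked intervals share no endpoints, because endpoints only move outward. Hence distinct marked candidates around $v$ share no endpoint. In particular, there are at most $2^{n-1}/\epsilon$ of them, since their left endpoints are distinct points of $\Lambda\cap(v-2^{n-1},v)$.

The candidates of level $k$ correspond bijectively to the $m-1$ choices of $J_0$ and the $2^k$ choices of directions. Exactly $(m-1)2^kq_k$ of them are marked. Let $\mathcal M$ be the set of all marked candidates around $x$ or $y$. By Lemma 3.6,

$$\sum_{J\in\mathcal M}\frac\epsilon{|J|}\ge(1-\epsilon)\frac{2n}3,\qquad\#\mathcal M\le\frac{2^n}\epsilon.\tag{6}$$

For $J=(a,a+2^k)\in\mathcal M$, let $D_J=b_a\cup b_{a+2^k}$. This set lies within $\delta/4$ of the corresponding $v$. The sets $D_J$ are therefore pairwise disjoint subsets of $S$. They avoid $b_x$ and $b_y$, and lie at distance at least $\delta/2$ from the ends of $S$.

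*Step 2: the effect of one pair on the acceptable set.* Fix $J=(a,a+2^k)\in\mathcal M$. Let $A'$ be the acceptable set for the slice $S\setminus D_J$. Let $F=\{G_k\cap b_a\ne\emptyset\}$, which has probability $\epsilon/|J|$. On $F$, a level-$k$ cell has both endpoints in $D_J$. It is sealed, contains one of $b_x,b_y$, and misses the other. So $A'\cap b_y=\emptyset$ on $F$.

On $F^c$, no cell has both endpoints in $D_J$, because cell lengths are integers. A sealed cell separating two points of $S$ must then have one endpoint in $D_J$ and the other outside $S$. Its length is at least $\delta/2$. This forces $G_j\cap D_J\ne\emptyset$, where $j$ is the least level with $2^j\ge\delta/2$, an event of probability at most $4\epsilon/\delta$. If there is no such cell, $|S\setminus A'|=2\epsilon$. Consequently

$$\mathbb E_x\big[1_{F^c}|S\setminus A'|\big]\le2\epsilon+\frac{4\epsilon z}\delta\le\frac{5\epsilon z}\delta.\tag{7}$$

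*Step 3: the effect of one pair on the transition law.* Let $Y'$ be the earliest record in $A'$. If $Y\in A'$, then $Y'=Y$. Otherwise, $Y'\in b_y$ requires a record in $b_y$ that is later than $Y$.

Given the grids, $Y$ and its time, the later atoms over $S$ form a fresh Poisson process. A later record in $b_y$ can exist only if the first of these atoms over $\operatorname{conv}(\{x\}\cup b_y)$ falls in $b_y$. This has probability at most $\epsilon/\delta$. Using (7),

$$K_{S\setminus D_J}(b_y)\le\Big(1-\frac\epsilon{|J|}\Big)\frac\epsilon z+\frac{5\epsilon}\delta\cdot\frac\epsilon\delta .$$

Since $K_S(b_y)=\epsilon/z$, Lemma 3.1 gives

$$\mathbb P_x(Q\cap D_J\ne\emptyset,\ X'\in b_y)\ge\frac\epsilon z\Big(\frac\epsilon{|J|}-\frac{5\epsilon z}{\delta^2}\Big).$$

Sum over $J\in\mathcal M$. By disjointness, the sum of the left sides is at most the left side of (5). By (6) and $2^n\le\delta^2/(4z)$, the sum of the right sides is at least the right side of (5). ∎

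**Proof of Theorem 3.7.**

*Lower bound in part 1.* For independent uniform $x,y$, the shortest of the three pieces satisfies $3\delta/z\sim\mathrm{Beta}(1,2)$. Hence

$$\mathbb E\log_2(\delta/z)=-\frac{\log3+3/2}{\log2}>-3.75 .$$

Since $n(x,y)\ge\log_2z+2\log_2(\delta/z)-3$, its mean is at least $\log_2z-10.5$. Lemma A.1 gives $\mathbb EC_{\rm in}\ge\frac23\log_2z-8.25$, and Proposition 3.2 adds at least 2.

*Lower bounds in parts 2 and 3.* If $z\le2$, then $p=1$ in Lemma 3.3. Thus $\mathbb EC\ge f^\star(z)>4.05$.

If $z>2$, write $z=2^{k+1}c$ with an integer $k\ge1$ and $c\in(1/2,1]$. Summing over the intervals on which $p$ is constant gives

$$\int_0^{z/2}tp(t)\,dt=2^k\Big(\frac14+\frac{c^2}2\Big)-\frac14,\qquad\int_0^{z/2}t^2p(t)\,dt=4^k\Big(\frac1{18}+\frac{c^3}3\Big)-\frac1{18}.$$

By symmetry about $z/2$, the integral in Lemma 3.3 equals

$$\frac1{2c}+\frac{2c}3-\frac1{18c^2}-\frac1z+\frac2{9z^2}.$$

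The inequality $\log(1+a)\ge a-a^2/2$ gives $2\phi(z)\ge1/z-1/(3z^2)$. Adding Proposition 3.2 and using $z\ge4c$,

$$\mathbb EC\ge3+\frac1{2c}+\frac{2c}3-\frac1{16c^2}=4.05+\frac{160c^3-252c^2+120c-15}{240c^2}.$$

On $[1/2,1]$, the cubic is smallest at $c=(21+\sqrt{41})/40$, where it exceeds $0.38$.

*Upper bound in part 1.* Let $N$ be the level of the smallest cell containing $S$. This cell is the doubling bracket. Since $G_k$ is uniformly shifted, $\mathbb P(N>k)=1\wedge z2^{-k}$. Summing over $k$ gives $\mathbb EN=2z$ for $z\le1$, and $\mathbb EN\le\log_2z+2$ for $z\ge1$.

Algorithm 2 makes one scan from $x$ and one from $Y$. Neither goes beyond level $N$. Each starting point $v$ is uniform on $S$, and given $v$ the doubling directions are independent fair coins.

Let $n$ be the number of levels $k\ge0$ with $2^k\le d(v)$. Then $\log_2d(v)\le n\le N$, and the first $n$ cells around $v$ lie in $S$. At a marked one of these levels, the scan requests the endpoint that survives the next doubling. That endpoint is in $S$, and it remains an endpoint until both directions have been used, which is the next marked level. So on the first $n$ levels the scan makes at most one request per mark.

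The cells of levels $n,\dots,N$ have $N-n+2$ endpoints in total. By Lemma 3.6, the mean cost of one scan is at most

$$\mathbb EN+\frac83-\frac23\,\mathbb E\log_2d(v)\le\frac13\log_2z+\frac{14}3+\frac23\log_2(2e)<\frac13\log_2z+6.3 .$$

By (2), the proposals cost at most $1+2\mathbb E\log(2^N/z)\le1+4\log2<3.8$. The total is below $\frac23\log_2z+17$.

*Upper bound in part 2.* The cells scanned from $x$ have $N+2$ endpoints. Those scanned from $Y$ arise by bisecting the bracket, and add at most $N$ more.

If $N=0$, the doubling and stepping out brackets coincide. If $N\ge1$, then $S$ contains a grid point. On either side, the exceedance $b$ of the stepping out bracket then satisfies $z+b\ge1$, while the exceedance $b'$ of the doubling bracket satisfies $z+b'\le2^N$. By (2), the proposals cost at most $1+2\phi(z)+2\log2\cdot\mathbb EN$. Thus

$$\mathbb EC\le3+2\phi(z)+(4+4\log2)z\le3+2\phi(z)+7z .$$

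*Upper bound in part 3.* If $x$ is not interior to the hint, run Algorithm 2. Otherwise, draw the grids and atoms, and compute the bracket and output $Y$ that would result if the hint were the slice. Evaluate the two ends of this bracket, the records in it up to and including $Y$, and the grid points between $x$ and $Y$.

If every answer agrees with the hint, the bracket is sealed and the earlier records in it are outside the slice. By (1), $Y$ is then the earliest acceptable record, so return it. If any answer disagrees, run Algorithm 2 with the same grids and atoms. By Lemma 2.2, this is an implementation.

With $H=S$, its cost is $2+z/3$ plus the mean number of proposals under doubling. For $z\le1$, Campbell (2026, proofs of Theorems 3.8 and 3.9) shows that this mean is

$$-1+2z\log2-2(1+z)\log z+\sum_{j\ge0}(1+z2^{-j})\log(1+z2^{-j}).$$

At $z=1/2$ it is $2.9197\ldots$, so the total is below $5.09$. ∎

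**Proof of Theorem 4.1.** Every implementation produces the ideal slice sampler on this target. The chain is therefore stationary and reversible, and $x_t$ is uniform on the slice $S_t$ given $u_t$. The lower bound follows by conditioning on $u_t$ and applying Theorem 3.4.

Since slices are intervals, $H_t\subseteq S_t$. Every unskipped grid point in $S_t$ lies outside $H_t$, so (4) gives

$$\mathbb EC_t\le\mathbb Ef^\star(\lambda/w)+\mathbb E\frac{|S_t\setminus H_t|}{w(u_t)}.$$

By reversibility, the last term equals

$$\mathbb E\,\frac{|S\setminus\operatorname{conv}(S\cap\{x_0,\dots,x_t\})|}{w(u)},$$

where $u=U\pi(x_0)$ for a uniform $U$ independent of the chain, and $S$ is the slice at level $u$.

The ideal slice sampler can enter any set of positive target mass in one step, so the stationary chain is ergodic. It almost surely visits every rational interval of positive mass, and its states are therefore dense in $S$. The integrand tends to zero and is bounded by the integrable variable $\lambda/w$. Dominated convergence completes the proof. ∎

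## Appendix B: Pseudocode

In both algorithms, a cache prevents any point from being evaluated twice.

Records are generated on demand, independently on the two sides of $x$, without evaluating $\pi$. Let $U\sim\mathrm{Unif}[0,1]$ and $E\sim\mathrm{Exp}(1)$ be fresh at each use. On one side, the earliest atom within distance $w$ has distance and time $(Uw,E/w)$. From a record $(a,t)$, the next record inward is $(Ua,\ t+E/a)$. The next record outward is $((a\vee w)+E/t,\ Ut)$. Both recursions start from that first atom.

**Algorithm 1. `DeferredSteppingOut`**

*Input:* state $x$, level $u$, window $w$, hint $H$ (possibly empty).

1. Draw $G_0$.
2. On each side of $x$, visit the points $g$ of $G_0$ in order of distance from $x$.
   - If $g\in H$, or the outer cell of $g$ holds no record, skip $g$.
   - Otherwise evaluate $\pi(g)$. If $\pi(g)<u$, make $g$ the bracket endpoint on this side and stop.
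3. Visit the records $y$ in the bracket in time order.
   - Evaluate $\pi(y)$. If $\pi(y)<u$, go to the next record.
   - Evaluate the points of $G_0$ between $x$ and $y$. If all lie in the slice, return $y$.

**Algorithm 2. `TwoScanDoubling`**

*Input:* state $x$, level $u$, window $w$. The grids $G_k$ are drawn as needed.

A *scan from $v$* processes the cells $I_0(v),I_1(v),\dots$ in order, as follows.

- If this scan has already found an endpoint of $I_k(v)$ to be in the slice, move on.
- Otherwise, request $\pi$ at the endpoint shared with $I_{k+1}(v)$. If it is in the slice, move on.
- Otherwise, request $\pi$ at the other endpoint. If it is in the slice, move on. If not, report that $I_k(v)$ is sealed and stop.

The algorithm has two steps.

1. Scan from $x$ until a sealed cell is reported. Use that cell as the bracket.
2. Visit the records $y$ in the bracket in time order, which is ordinary shrinkage.
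   - Evaluate $\pi(y)$. If $\pi(y)<u$, go to the next record.
   - Scan from $y$ through the cells that do not contain $x$. If none is sealed, return $y$.
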